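# Under-Counted Tensor Completion at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Count data often record only a fraction of the events that occur. *Under-counted tensor completion* (UC-TC) seeks a low-rank tensor of true mean counts from a few such records, when the detection probability is an unknown function of entry attributes. The existing guarantee needs a large cluster of nearly identical attributes. Its error bound converges slowly and is limited by the cluster diameter and the approximation error of a neural network.

This paper determines the minimax error of recovering the tensor, up to constant factors, under a weaker condition that allows most attributes to be confounded with the tensor. The rate is explicit in the rank, the dimensions, the numbers of observed counts and attributes, and the geometry of the attributes. For independent, identically distributed (i.i.d.) attributes it equals the number of tensor parameters divided by the number of counts, with no clustering or smoothness assumption. We also prove a fast rate for the original maximum likelihood estimator.

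## 1. Introduction

Tensor completion infers the missing entries of a multi-way array from its low-rank structure. In disease surveillance and ecological surveys, even the available entries are too small, because each case or animal is detected only with some probability. That probability varies with attributes such as testing capacity or weather. UC-TC must therefore separate two unknown factors while completing the array.

### 1.1 Prior Work and Challenges

The Poisson-Binomial model of imperfect detection comes from ecology (Royle, 2004), and Fu et al. (2021) combined it with matrix factorization. Ibrahim, Fu, Hutchinson and Seo (2023) extended it to tensors with a neural detection function and proved the first recovery theorem. To our knowledge, theirs remains the best guarantee for this model. Nguyen et al. (2025) treat a different matrix model that has no attributes. Results on Poisson completion, such as Cao and Xie (2016), involve no unknown detection function.

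A separate literature removes an unknown smooth function by comparing observations with close covariates. Examples concern treatment effects (Robins et al., 2008; Gao and Han, 2020; Hou and Li, 2026) and variances (Aronow and Lopatto, 2026). We borrow this idea. The exponent in our rate is familiar from that work, where the target is a scalar or a smooth function.

**Challenges.** Two questions about UC-TC are open. Are clustered attributes needed for recovery? And what is the smallest achievable error?

### 1.2 Contributions

**The minimax rate.** We give an estimator (Theorem 4.5) and a matching lower bound (Theorem 4.6), with no logarithmic gap. The tensor error does not depend on a neural network. The rate also shows how much is gained from attributes observed without their counts.

**A sharper analysis of the original estimator.** Theorem 4.7 removes the clustering and Lipschitz assumptions from the theorem of Ibrahim et al. It replaces their slow rate by one inversely proportional to the sample size, up to logarithms and approximation error.

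## 2. Background

### 2.1 UC-TC: Problem Statement

Entries are indexed by $\boldsymbol i\in[I_1]\times\cdots\times[I_K]$ with $K\ge2$, and carry attributes $z_{\boldsymbol i}\in\mathbb R^D$. A true count is Poisson with mean $\lambda^\natural_{\boldsymbol i}$, and each of its units is detected with probability $g^\natural(z_{\boldsymbol i})$. Given the attributes, the recorded counts are therefore independent, with

$$
y_{\boldsymbol i}\sim\mathrm{Poisson}(m^\natural_{\boldsymbol i}),\qquad m^\natural_{\boldsymbol i}=\lambda^\natural_{\boldsymbol i}\,g^\natural(z_{\boldsymbol i}),\qquad \lambda^\natural_{\boldsymbol i}=\sum_{f=1}^F\prod_{k=1}^K U_k(i_k,f),\quad U_k\ge0. \tag{1}
$$

Write

$$N=\prod_kI_k,\qquad d=F\sum_kI_k,\qquad \|X\|^2=\|X\|_{\rm F}^2/N.$$

Attributes are observed on a uniformly random set $\Xi$ of $S$ entries. Counts are observed on a uniformly random subset $\Omega\subseteq\Xi$ of $T\ge2$ entries. Both sets are drawn independently of the attributes and counts. Sampling with replacement reduces to this scheme after repeated indices are deleted.

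The goal is to recover $\Lambda^\natural=(\lambda^\natural_{\boldsymbol i})$ and $g^\natural$ up to reciprocal global scalings, which (1) cannot identify.

### 2.2 Existing Work: The Neural MLE

Let $f(m;y)=m-y\log m$. The maximum likelihood estimator (MLE) of Ibrahim et al. (2023) minimizes

$$\sum_{\boldsymbol i\in\Omega}f\big(\lambda_{\boldsymbol i}\,g(z_{\boldsymbol i});y_{\boldsymbol i}\big) \tag{2}$$

over rank-$F$ tensors with bounded positive factors and over a network class $\mathcal G$.

Their theorem assumes that the attributes come from one distribution, i.i.d. in their proof. It also assumes that the attributes on a uniformly random set $\Theta$ lie within distance $\zeta$ of one another. With boundedness and confidence constants suppressed, their bound on $\|\Lambda^\natural-\widehat\xi\widehat\Lambda\|^2$ is

$$
\Big(\frac{K\sum_kI_k+\|Z\|_{\rm F}\mathscr R_{\mathcal G}}{\sqrt T}+\nu\Big)^{1/2}+\zeta^2(L_g+L_\theta)^2+|\Theta|^{-1/2}. \tag{3}
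$$

Here $Z$ collects the observed attributes, $\mathscr R_{\mathcal G}$ and $\nu$ are the network's complexity and approximation error, and $L_g,L_\theta$ are Lipschitz constants. Their supplement gives an intermediate bound whose tensor term has order $\sqrt{d\log T/T}$. Their bound for $g^\natural$ contains (3) as a summand.

### 2.3 Challenges

Attributes such as location usually depend on the entry index, so variation in $g^\natural(z_{\boldsymbol i})$ can imitate low-rank structure. Ignoring the attributes then causes bias. A standard analysis of a joint fit, however, charges the tensor for the full complexity of $g^\natural$. An optimal method must avoid both costs without knowing which entries are confounded.

## 3. Problem Formulation

### 3.1 Generative Model and Normalization

Fix $0<\lambda_{\min}<\lambda_{\max}$ and $0<p_{\min}<p_{\max}\le1$. Let $\mathcal L$ consist of the tensors with a nonnegative decomposition as in (1) and entries in $[\lambda_{\min},\lambda_{\max}]$. This covers the bounded-factor class used for (2). Define

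$$\mathcal A=\{\Lambda/\mathrm{avg}(\Lambda):\Lambda\in\mathcal L\}.$$

Members of $\mathcal A$ have average entry 1 and entries in $[1/B,B]$, where $B=\lambda_{\max}/\lambda_{\min}$.

Given $L\ge0$ and $s\in(0,1]$, let $\mathcal H$ be the convex set of functions $h:\mathbb R^D\to[\lambda_{\min}p_{\min},\lambda_{\max}p_{\max}]$ satisfying $|h(z)-h(z')|\le\lambda_{\max}L\|z-z'\|_2^s$. Write $A\circ h=(a_{\boldsymbol i}h(z_{\boldsymbol i}))_{\boldsymbol i\in\Xi}$.

Put $\bar\lambda=\mathrm{avg}(\Lambda^\natural)$, $A^\natural=\Lambda^\natural/\bar\lambda$ and $h^\natural=\bar\lambda g^\natural$. The mean vector on $\Xi$ is then $m^\natural=A^\natural\circ h^\natural$.

### 3.2 Convex-Hull Testing-Based UC-TC

The estimator follows the testing approach of Le Cam (1973) and Birgé (2006). It uses linear tests between convex sets, as in Goldenshluger, Juditsky and Nemirovski (2015).

Fix $\delta\in(0,1)$ and put $d_\delta=d+\log(1/\delta)$. Split $\Omega$ at random into $\Omega_1$ and $\Omega_2$, with $|\Omega_1|=\lceil T/2\rceil$, and set $q=|\Omega_1|/S$. Let $\widetilde y\in\mathbb R^\Xi$ equal $y_{\boldsymbol i}/q$ on $\Omega_1$ and zero elsewhere.

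**Stage 1: the tensor.** For each integer $0\le\ell\le\log_2T$, let $\epsilon_\ell=2^{-\ell}$ and fix a maximal $\epsilon_\ell$-separated set $\mathcal N_\ell\subset\mathcal A$. For $A\in\mathcal N_\ell$, define

$$\mathcal C_\ell(A)=\overline{\mathrm{conv}}\{X\circ h:\ X\in\mathcal A,\ \|X-A\|\le\epsilon_\ell,\ h\in\mathcal H\}.$$

For $A,A'\in\mathcal N_\ell$, choose a closest pair $\mu\in\mathcal C_\ell(A)$, $\mu'\in\mathcal C_\ell(A')$, and form the score

$$V_\ell(A,A')=q\big(\|\widetilde y-\mu'\|_2^2-\|\widetilde y-\mu\|_2^2\big).$$

Call $A$ *accepted at level $\ell$* if

$$V_\ell(A,A')\ge d_\delta\,\frac{\|A-A'\|^2}{\epsilon_\ell^2}\quad\text{for all }A'\in\mathcal N_\ell\text{ with }\|A-A'\|\ge C_0\epsilon_\ell. \tag{4}$$

Here $C_0>B$ is a large constant depending only on $K$ and the four bounds in Section 3.1. Every net point is accepted at level 0. Let $\widehat A$ be an accepted point at the largest level that has one.

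**Stage 2: the detection function.** Let $(\widehat\beta,\widehat g)$ minimize $\sum_{\boldsymbol i\in\Omega_2}f(\beta\,\widehat a_{\boldsymbol i}\,g(z_{\boldsymbol i});y_{\boldsymbol i})$ over $\beta\in[\lambda_{\min},\lambda_{\max}]$ and $g\in\mathcal G$. Output $\widehat\Lambda=\widehat\beta\widehat A$ and $\widehat g$.

## 4. Recoverability Analysis

### 4.1 Analysis Setup

Constants $c,C>0$ may change from line to line. They depend only on $K,s,\lambda_{\min},\lambda_{\max},p_{\min},p_{\max}$ and the dimension $r$ introduced below.

**Assumption 4.1 (Bounded Parameters).** $\Lambda^\natural\in\mathcal L$, and $g^\natural$ takes values in $[p_{\min},p_{\max}]$.

**Assumption 4.2 (Hölder Continuity).** $|g^\natural(z)-g^\natural(z')|\le L\|z-z'\|_2^s$ for all $z,z'$.

**Assumption 4.3 (Shared Attribute Subset).** An unobserved set $\Theta$ contains each index independently with probability $\kappa$. Unobserved vectors $w_{\boldsymbol i}$ are drawn i.i.d. from an arbitrary law on $[0,\rho]^r$, independently of $\Theta$. They satisfy

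$$\|z_{\boldsymbol i}-z_{\boldsymbol j}\|_2\le\|w_{\boldsymbol i}-w_{\boldsymbol j}\|_2+\zeta\qquad\text{for all }\boldsymbol i,\boldsymbol j\in\Theta.$$

The attributes are otherwise arbitrary, and may depend on $\Theta$, $w$ and $\Lambda^\natural$. The model of Section 2.1 holds conditionally on $(\Theta,w,z)$.

**Assumption 4.4 (Approximation Error).** All attributes lie in a set $\mathcal Z$. Functions in $\mathcal G$ take values in $[p_{\min},p_{\max}]$, and some $\widetilde g\in\mathcal G$ is within $\nu$ of $g^\natural$ on $\mathcal Z$. The class has a sup-norm $1/T$-net on $\mathcal Z$ of size at most $e^H$, where $H\ge\log T$.

With $\rho=0$, Assumption 4.3 is the cluster condition of Ibrahim et al. Their $\Theta$ has a fixed size $\kappa N$. Our upper bounds cover that version too, since they use only exchangeability of $\Theta$ and a Chernoff bound.

With $\zeta=0$, the assumption holds whenever the attributes are independent with laws $\kappa\mathcal D+(1-\kappa)\mathcal D_{\boldsymbol i}$. Here $\mathcal D$ is any law on a cube and the entry-specific laws $\mathcal D_{\boldsymbol i}$ are arbitrary. No cluster is required.

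Assumption 4.4 is needed only for $\widehat g$ and for the MLE. A network of fixed depth with $W$ bounded weights and Lipschitz activations has $H=O(W\log(WT))$ on a bounded $\mathcal Z$. For unbounded i.i.d. attributes, one can condition on all of them lying in a ball of mass at least $1-\delta/N$. This costs $\delta$ in probability and $O(1/N)$ in error.

### 4.2 Main Result

Define

$$
\boxed{\ \varrho(x)=\frac{x}{\kappa T}+(L\rho^s)^{\frac{2r}{r+2s}}\Big(\frac{x}{\kappa^2TS}\Big)^{\frac{2s}{r+2s}}+L^2\zeta^{2s}.\ }
$$

**Theorem 4.5 (Upper bound).** Consider the estimator of Section 3.2, and put $\widehat\xi=\bar\lambda/\widehat\beta$. Each statement below holds with probability at least $1-\delta$.

(a) Under Assumptions 4.1–4.3,
$$\|\Lambda^\natural-\widehat\xi\widehat\Lambda\|^2\le C\varrho(d_\delta).$$

(b) Under Assumptions 4.1–4.4,
$$\frac1N\sum_{\boldsymbol i}\big(g^\natural(z_{\boldsymbol i})-\widehat g(z_{\boldsymbol i})/\widehat\xi\big)^2\le C\Big(\varrho(d_\delta)+\frac HT+\nu^2\Big).$$

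(c) Suppose the attributes are i.i.d. from any law $\mathcal D$, and run Stage 1 with $L=0$. Then (a) and (b) hold without Assumptions 4.2 and 4.3, with $d_\delta/T$ in place of $\varrho(d_\delta)$. The bound in (b) also holds for $\mathbb E_{z\sim\mathcal D}(g^\natural(z)-\widehat g(z)/\widehat\xi)^2$.

**Theorem 4.6 (Lower bound).** Suppose $I_1=\max_kI_k\ge2$, $F\le I_2$, $r\le D$, $L>0$ and $\kappa\le\kappa_0<1$. For every estimator $\widehat\Lambda$, some instance satisfying Assumptions 4.1–4.3 has

$$\Pr\Big(\inf_{\xi>0}\|\Lambda^\natural-\xi\widehat\Lambda\|^2\ge c\min\{1,\varrho(d)\}\Big)\ge\frac18,$$

where $c$ may also depend on $\kappa_0$. For i.i.d. attributes, the same holds with $d/T$ in place of $\varrho(d)$.

**Theorem 4.7 (The original MLE).** Suppose Assumptions 4.1 and 4.4 hold. Let $\Theta$ be drawn as in Assumption 4.3, and suppose that, given $\Theta$, the attributes on it are i.i.d. from a fixed law $\mathcal D$. Let $(\widehat\Lambda,\widehat g)$ minimize (2) over $\mathcal L'\times\mathcal G$, where $\Lambda^\natural\in\mathcal L'\subseteq\mathcal L$, and put $\widehat\xi=\bar\lambda/\mathrm{avg}(\widehat\Lambda)$. With probability at least $1-\delta$, the errors in Theorem 4.5(a) and (b) are both at most

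$$\frac C\kappa\Big(\frac{d\log T+H+\log(1/\delta)}T+\nu^2\Big).$$

If $\kappa=1$, this also bounds the error under $\mathcal D$.

The proofs are in Sections B–D of the supplement. The results have three consequences.

First, under the hypotheses of Ibrahim et al., the bound (3) improves to the optimal $d/T$. The terms involving $\zeta$, $\Theta$, $\nu$ and the network complexity all disappear.

Second, if only the cluster condition holds and $g^\natural$ is Lipschitz, the minimax error is $d/(\kappa T)+L^2\zeta^2$, truncated at a constant. Both the floor and the factor $1/\kappa$ are then unavoidable.

Third, take $\zeta=0$ and fix $\kappa\in(0,1)$ and $L,\rho>0$. The rate $d/T$ is achievable exactly when $S\gtrsim(T/d)^{r/(2s)}$. Below this threshold, collecting attributes without counts strictly improves the rate. The estimator achieves this without knowing $\kappa,\rho,r$ or $\zeta$.

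## 5. Conclusion

We determined the minimax error of recovering the tensor in UC-TC. A hidden random fraction of entries with a shared attribute law suffices for recovery, even when all other attributes are confounded with the tensor.

**Limitations.** The estimator searches over exponentially large nets, so the result is statistical, as is any guarantee for the global minimizer of (2). We do not track the dependence on $K$, $r$ or the entry bounds. Optimality is proved for the tensor error only, and not for the error in $g^\natural$.

# Supplementary Material

## A. Notation

Let $\mathcal X$ be the set of real tensors of CP rank at most $2F$. Logarithms and ratios of tensors are entrywise. A *uniform sample* is an ordered list of indices drawn uniformly without replacement.

*Hoeffding's comparison* refers to Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement.

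## B. Proof of the Main Result (Theorem 4.5)

Write $\varrho=\varrho(d_\delta)$. A large constant $C_1$ will be chosen after $C_0$. All errors are bounded by a constant, so we may assume $C_1\varrho\le1$. Since $\varrho\ge1/T$, some level $\ell_*$ has a radius $\epsilon_*$ with

$$C_1\varrho\le\epsilon_*^2<4C_1\varrho.$$

Let $A_\ell$ be a point of $\mathcal N_\ell$ nearest to $A^\natural$, and put $A_*=A_{\ell_*}$. Then $m^\natural\in\mathcal C_\ell(A_\ell)$ for every $\ell$.

### Finding close pairs

The pairs constructed here are used only in the analysis. Put

$$Q=L^2\rho^{2s},\qquad n_0=\lceil\kappa S/2\rceil,\qquad M=\Big\lceil\max\big\{n_0,\,(Q\kappa^2TS/d_\delta)^{r/(r+2s)}\big\}\Big\rceil.$$

Except with probability $e^{-\kappa S/8}$, we have $|\Theta\cap\Xi|\ge n_0$. List $n_0$ of its elements at random. The list is a uniform sample, and its sequence of vectors $w_{\boldsymbol i}$ is i.i.d. and independent of the indices.

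Partition $[0,\rho]^r$ into at most $M$ cells of diameter at most $2\sqrt r\rho M^{-1/r}$. Using auxiliary randomness, split a cell of probability $p$ into $\lfloor2Mp\rfloor$ bins of probability $1/(2M)$ and a remainder. This gives at least $M$ bins.

Each bin receives at least two draws with probability at least $n_0^2/(32M^2)$. These events are negatively associated, so Chernoff's bound applies (Dubhashi and Ranjan, 1998). Except with probability $\exp(-n_0^2/(256M))$, we obtain

$$n=\lfloor n_0^2/(64M)\rfloor$$

disjoint pairs $(\boldsymbol i_t,\boldsymbol j_t)$, each within one cell. The pairing does not use the indices, so the $2n$ paired indices form a uniform sample.

By Assumption 4.3, every $h\in\mathcal H$ changes by at most $\lambda_{\max}\tau$ across a pair, where $\tau=L(2\sqrt r\rho M^{-1/r}+\zeta)^s$. The choice of $M$ gives

$$\frac{d_\delta M}{qn_0^2}\le C\varrho,\qquad\tau^2\le C\varrho.$$

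Hence, for any fixed $c_1\in(0,1]$, taking $C_1$ large ensures

$$c_1qn\epsilon_*^2\ge2d_\delta,\qquad\tau\le\epsilon_*. \tag{5}$$

It also makes both failure probabilities above smaller than $\delta/20$.

### Counting net points

**Lemma B.1.** Let $\Phi$ be a linear map into a Euclidean space. An $\epsilon$-separated subset of $\Phi(\mathcal X)$ inside a ball of radius $R\ge\epsilon$ has at most $(2R/\epsilon)^{Cd}$ points.

This lemma and the four that follow are proved in Section E.

Fix $c>0$ and $A\in\mathcal N_\ell$. If $C_0$ is large enough in terms of $c$, then summing over dyadic shells gives, for all $u\ge C_0$,

$$
\sum_{\substack{A'\in\mathcal N_\ell\\ \|A-A'\|\ge u\epsilon_\ell}}e^{-cd_\delta\|A-A'\|^2/\epsilon_\ell^2}\le\sum_{j\ge0}(2^{j+2}u)^{Cd}e^{-cd_\delta4^ju^2}\le e^{-ud_\delta}. \tag{6}
$$

### Separating the convex hulls

**Lemma B.2.** Let $\boldsymbol k_1,\dots,\boldsymbol k_n$ be a uniform sample, and let $x>0$. With probability at least $1-e^{-x}$, every $X\in\mathcal X$ with $\|X\|_\infty\le B$ satisfies
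$$\sum_tX_{\boldsymbol k_t}^2\le C(n\|X\|^2+d+x).$$

**Lemma B.3.** Let $\boldsymbol i_1,\boldsymbol j_1,\dots,\boldsymbol i_n,\boldsymbol j_n$ be a uniform sample with $n\le N/8$. Fix $A,A'\in\mathcal A$ and $\gamma\in\mathbb R^n$, and put $\Delta=\log(A/A')$. With probability at least $1-e^{-cn\|A-A'\|^2}$,
$$\sum_t(\Delta_{\boldsymbol i_t}-\Delta_{\boldsymbol j_t}+\gamma_t)^2\ge cn\|A-A'\|^2.$$

Apply Lemma B.2 to the paired indices with $x=\log(20/\delta)$. Apply Lemma B.3 with $\gamma=0$ to $A_*$ and each $A'\in\mathcal N_{\ell_*}$ with $R:=\|A_*-A'\|\ge C_0\epsilon_*$. Since $n\epsilon_*^2\ge d_\delta$, (6) shows that the latter applications fail with total probability at most $e^{-C_0d_\delta}$.

Let $|\cdot|_{\rm p}$ denote the Euclidean norm on the paired entries. Consider a convex combination $\sum_j\omega_jX^j\circ h^j$ of the generators of a hull $\mathcal C_{\ell_*}(A)$. The function $h=\sum_j\omega_jh^j$ belongs to $\mathcal H$, and

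$$\Big|\sum_j\omega_jX^j\circ h^j-A\circ h\Big|_{\rm p}\le C\max_j|X^j-A|_{\rm p}\le C\sqrt n\,\epsilon_*.$$

So if $\mu,\mu'$ is the closest pair for $A_*,A'$, there are $h,h'\in\mathcal H$ with

$$|A_*\circ h-A'\circ h'|_{\rm p}\le\|\mu-\mu'\|_2+C\sqrt n\,\epsilon_*.$$

Set $\Delta=\log(A_*/A')$ and $E=\log(A_*\circ h)-\log(A'\circ h')$. Both $\log h$ and $\log h'$ change by at most $C\tau$ across a pair. Therefore

$$|\Delta_{\boldsymbol i_t}-\Delta_{\boldsymbol j_t}|\le|E_{\boldsymbol i_t}|+|E_{\boldsymbol j_t}|+C\tau.$$

The logarithm is Lipschitz on the relevant range. Lemma B.3 and $\tau\le\epsilon_*$ thus give

$$c\sqrt n\,R\le C\big(\|\mu-\mu'\|_2+\sqrt n\,\epsilon_*\big).$$

These constants do not depend on $C_0$ or $C_1$. For large $C_0$ we obtain $\|\mu-\mu'\|_2^2\ge c_1nR^2$, which fixes $c_1$. By (5),

$$q\|\mu-\mu'\|_2^2\ge2d_\delta R^2/\epsilon_*^2. \tag{7}$$

### Recovering the $\lambda_{\boldsymbol i}$'s

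**Lemma B.4.** Condition on $\Xi$ and the attributes, and let $\mu,\mu'$ be the pair defining $V=V_\ell(A,A')$.

1. If $m^\natural\in\mathcal C_\ell(A)$, then $\Pr(V<\tfrac q2\|\mu-\mu'\|_2^2)\le e^{-cq\|\mu-\mu'\|_2^2}$.
2. If $m^\natural\in\mathcal C_\ell(A')$, then $\Pr(V\ge x)\le e^{-cx}$ for all $x\ge0$.

The same bounds hold if the counts are independent mixtures of Poisson laws with parameters at most $\lambda_{\max}$, and $m^\natural$ denotes their mean vector.

By part 1, (7) and (6), the point $A_*$ is accepted at level $\ell_*$, except with additional probability $e^{-C_0d_\delta}$. The output therefore comes from a level $\ell\ge\ell_*$.

At such a level, a point $A$ with $\|A-A_\ell\|\ge C_0\epsilon_*$ can be accepted only if (4) holds with $A'=A_\ell$. By part 2 and (6), the probability that this happens for some $\ell$ and $A$ is at most

$$\sum_{\ell\ge\ell_*}\exp\big(-C_02^{\ell-\ell_*}d_\delta\big)\le2e^{-C_0d_\delta}.$$

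Thus $\|\widehat A-A^\natural\|\le(C_0+1)\epsilon_*$ with probability at least $1-\delta/2$. Since $\Lambda^\natural-\widehat\xi\widehat\Lambda=\bar\lambda(A^\natural-\widehat A)$, part (a) follows.

### Recovering the detection probabilities

**Lemma B.5.** Let $y$ consist of at most $T$ independent Poisson variables with mean vector $m$. Let $\mathcal M$ be a set of candidate mean vectors with a sup-norm $C/T$-net of size at most $e^{H'}$. Suppose all coordinates of $m$ and of the candidates lie in $[c,C]$, and let $\widehat m$ minimize $\sum_tf(\mu_t;y_t)$ over $\mu\in\mathcal M$. For fixed $\widetilde m\in\mathcal M$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\|\widehat m-m\|_2^2\le C(\|\widetilde m-m\|_2^2+H'+x).$$

Take $x=\log(20/\delta)$. Lemma B.2 is uniform over $\mathcal X$, so it gives

$$\sum_{\Omega_2}(\widehat a_{\boldsymbol i}-a^\natural_{\boldsymbol i})^2\le C\big(T\|\widehat A-A^\natural\|^2+d_\delta\big). \tag{8}$$

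Write $\widehat h=\widehat\beta\widehat g$ and $\widehat m=\widehat A\circ\widehat h$. Entrywise,

$$\widehat a\,(\widehat h-h^\natural)=(\widehat m-m^\natural)-(\widehat a-a^\natural)h^\natural.$$

For a fixed function $\psi=(\beta g-h^\natural)^2$, Chernoff's bound and Hoeffding's comparison give, with probability at least $1-e^{-u}$,

$$\frac{|\Omega_2|}N\sum_{\boldsymbol i}\psi(z_{\boldsymbol i})\le2\sum_{\Omega_2}\psi(z_{\boldsymbol i})+Cu. \tag{9}$$

The class $\{\beta g\}$ has a $C/T$-net of log-size at most $CH$. A union bound over this net, combined with (8) and the entrywise identity, yields

$$
\frac1N\sum_{\boldsymbol i}(\widehat h-h^\natural)^2(z_{\boldsymbol i})\le\frac CT\sum_{\Omega_2}(\widehat m_{\boldsymbol i}-m^\natural_{\boldsymbol i})^2+C\|\widehat A-A^\natural\|^2+C\frac{H+d_\delta}T. \tag{10}
$$

Now condition on everything except the counts on $\Omega_2$, so that $\widehat A$ is fixed. Apply Lemma B.5 on $\Omega_2$ with $\widetilde m=\widehat A\circ(\bar\lambda\widetilde g)$. By (8) and part (a), the first term on the right of (10) is at most $C(\varrho+\nu^2+H/T)$. Since $g^\natural-\widehat g/\widehat\xi=(h^\natural-\widehat h)/\bar\lambda$, part (b) follows.

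### The i.i.d. case

With $L=0$, the class $\mathcal H$ consists of constants, and Stage 1 never reads the attributes. Condition on the index sets only. The counts are then independent Poisson mixtures with means $a^\natural_{\boldsymbol i}\,\mathbb Eh^\natural(z)$, and this mean vector lies in every $\mathcal C_\ell(A_\ell)$.

The proof of (a) therefore applies with $\kappa=1$ and $\rho=\zeta=\tau=0$. The proof of (b) made no further use of Assumptions 4.2 and 4.3. Finally, (9) and hence (10) also hold with expectation under $\mathcal D$ in place of the average over entries. This proves (c). ∎

## C. Proof of Theorem 4.6

### A family of tensors

Pair up the mode-1 indices, leaving at most one unused. Choose $F'=\max\{1,F-1\}$ disjoint sets of $\lfloor I_2/F'\rfloor$ mode-2 indices.

Each choice of a pair and a set defines a *block* $b$, with the other modes unrestricted. The block consists of two *groups* $G_{b,+}$ and $G_{b,-}$, one for each member of the pair. There are $P=F'\lfloor I_1/2\rfloor\asymp d$ blocks. Each of these groups holds the same fraction $\omega$ of the entries, with $1/3\le2P\omega\le1$. The remaining entries form one *neutral* group.

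For $v\in\{\pm1\}^P$, put $u_{\boldsymbol i}=\pm v_b$ on $G_{b,\pm}$ and $u_{\boldsymbol i}=0$ on the neutral group. Define

$$\lambda^v_{\boldsymbol i}=\lambda_0e^{\epsilon u_{\boldsymbol i}},\qquad\lambda_0=\sqrt{\lambda_{\min}\lambda_{\max}},\qquad p_0=\sqrt{p_{\min}p_{\max}}.$$

Each mode-2 set needs one nonnegative rank-one term. Unused mode-2 indices, which occur only if $F'\ge2$, need one more. Hence $\Lambda^v\in\mathcal L$ for $\epsilon\le c$.

Given $\widehat\Lambda$, let $\widehat v_b$ be the sign of its mean on $G_{b,+}$ minus its mean on $G_{b,-}$, breaking ties arbitrarily. For any $\xi>0$, a block with $\widehat v_b\ne v_b$ contributes at least $2\omega\lambda_0^2\epsilon^2$ to $\|\Lambda^v-\xi\widehat\Lambda\|^2$.

Suppose that flipping any one coordinate of $v$ changes the law of the data by at most $1/2$ in total variation. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), some $v$ has at least $P/4$ wrong blocks in expectation. At least $P/8$ blocks are then wrong with probability at least $1/8$, and on that event the error is at least $c\epsilon^2$.

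It suffices to obtain each of the three terms of $\varrho(d)$, truncated at 1. We specify $g^\natural$ on finitely many points. Values satisfying the Hölder condition there extend to $\mathbb R^D$ by the formula $\min_j\{g^\natural(z_j)+L\|z-z_j\|_2^s\}$, clipped to $[p_{\min},p_{\max}]$.

Give each group a *remote* point, so far from all other points used that the Hölder condition imposes no constraint on it. Set $g^\natural=p_0e^{-\epsilon u}$ there, where $u$ is the group's value of $u_{\boldsymbol i}$. An entry at its remote point has mean $\lambda_0p_0$ for every $v$.

### The first term

Take $w_{\boldsymbol i}=0$. Entries in $\Theta$ have attribute 0, where $g^\natural=p_0$. All other entries use their remote points.

Flipping $v_b$ affects $2\omega\kappa T$ observed counts in expectation. The Kullback–Leibler (KL) divergence is therefore at most $C\kappa T\epsilon^2/d$. Pinsker's inequality permits $\epsilon^2=c\min\{1,d/(\kappa T)\}$. Taking $\kappa=1$ proves the claim for i.i.d. attributes.

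### The third term

Take $w_{\boldsymbol i}=0$. Use the attribute $\pm\zeta e_1/2$ on $G_{b,\pm}$ and 0 on the neutral group, where $e_1$ is a unit vector. For $v=\pm\mathbf 1$, set $g^\natural(z_{\boldsymbol i})=p_0e^{-\epsilon u_{\boldsymbol i}}$. This is admissible with $\epsilon=c\min\{1,L\zeta^s\}$.

The two data laws coincide. Under one of them, at least half of the blocks are wrong with probability at least $1/2$.

### The second term

Let $\varrho'$ be the second term of $\varrho(d)$, truncated at 1. We may assume $\varrho'\ge C_2d/(\kappa T)$ for a large constant $C_2$, since otherwise the first term suffices. Set

$$\epsilon^2=c_2\varrho',\qquad M=\varrho'\kappa^2TS/d,$$

where $c_2$ is small. Then

$$M\ge C_2\kappa S,\qquad\kappa T\ge C_2d,\qquad\varrho'\le L^2\rho^{2s}M^{-2s/r}. \tag{11}$$

We build a design in which an observation that is alone at its attribute value carries no information about $v$. Matching single observations in this way goes back to the mixture lower bounds of Robins et al. (2009).

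**The design.** Fix an integer $J$ with $\kappa_0(1+1/J)<1$, and put $\pi=\kappa(1+1/J)$. Create $J$ *public* pools of $R_0=\lceil M\rceil$ points each. Give each group a *private* pool of $R_1=\lceil\omega R_0\rceil$ points.

There are at most $CM$ points in total. Place them by a uniformly random injection into a fixed grid in $[0,\rho]^r\subseteq\mathbb R^D$ with spacing at least $c\rho M^{-1/r}$. Define

$$
g^\natural=\begin{cases}p_0e^{\epsilon(2j-J-1)}&\text{on public pool }j\in[J],\\ p_0e^{-\epsilon u(J+1)}&\text{on the private pool of a group with value }u.\end{cases}
$$

By (11), these values are admissible when $c_2$ is small.

Each entry independently uses its remote point with probability $1-\pi$. Otherwise it chooses its group's private pool with probability $\eta$, or each public pool with probability $(1-\eta)/J$. It then takes a uniform point of the chosen pool. The value $\eta\le1/(J+1)$ is fixed below and does not depend on $v$.

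An entry is public with probability $\pi(1-\eta)\ge\kappa$. Thin the public entries to obtain $\Theta$. Set $w_{\boldsymbol i}=z_{\boldsymbol i}$ on $\Theta$, and draw fresh public points elsewhere. Assumption 4.3 then holds for every fixed injection. We may therefore bound the total variation between laws averaged over the injection.

**A more informative experiment.** Put $q_T=\min\{1,2T/N\}$ and $q_S=\min\{1,2S/N\}$. Independently for each entry, reveal its count and attribute with probability $q_T$, and its attribute alone with probability $q_S-q_T$. Except with probability $2e^{-T/4}$, this reveals at least $T$ counts and $S$ attributes. Random subsampling then reproduces the original experiment.

Next define $t_1\le t$ by

$$1-e^{-t_1}=\pi q_T,\qquad1-e^{-t}=\pi q_S.$$

Give each entry $\mathrm{Poisson}(t_1)$ *labeled records* and $\mathrm{Poisson}(t-t_1)$ *unlabeled records*. Each record has a fresh non-remote attribute, and each labeled record also has a fresh count.

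The records simulate the preceding experiment. For each entry, keep a random labeled record if there is one, and otherwise a random unlabeled record. An entry with no record is either unobserved or remote, and its data can be simulated without knowing $v$ or the injection. It thus suffices to study the records. Note that $Nt_1\le C\kappa T$ and $Nt\le C\kappa S$.

**Choosing $\eta$.** The numbers of records at a public point and at a private point of a non-neutral group are Poisson with respective means

$$\theta_0=\frac{tN(1-\eta)}{JR_0},\qquad\theta_1=\frac{tN\omega\eta}{R_1}.$$

Both are at most $\theta:=tN/R_0\le C\kappa S/M\le C/C_2$. Choose $\eta$ so that

$$\eta\,e^{-\theta_1}=\frac{1-\eta}J\,e^{-\theta_0}. \tag{12}$$

A solution exists by continuity. The left side is smaller at $\eta=0$. At $\eta=1/(J+1)$ the two prefactors agree and $\theta_1\le\theta_0$, so the left side is at least as large.

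**Flipping one block.** The *content* of a point is the multiset of its records, listing their entry indices and any counts. Because the injection is uniform, the data amount to the multiset of nonempty contents, placed at uniformly random distinct grid points. Contents are independent, and identically distributed within each pool.

Flipping $v_b$ affects only the $J$ public pools and the two private pools of block $b$. In each of these pools, replace the binomial number of nonempty points by a Poisson variable with the same mean. The total variation between $\mathrm{Bin}(R,p)$ and $\mathrm{Poisson}(Rp)$ is at most $p$ (Barbour and Hall, 1984). The replacement therefore costs at most $(J+2)\theta$ under each hypothesis.

The nonempty contents from these pools now form a Poisson process on a countable set. Let $\psi$ and $\psi'$ be its intensities under the two hypotheses. The KL divergence is

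$$\sum\big(\psi\log(\psi/\psi')-\psi+\psi'\big), \tag{13}$$

where the sum runs over all possible contents.

Consider a content consisting of one labeled record from block $b$, with value $u=\pm1$. The logarithm of its mean count, relative to $\lambda_0p_0$, is $\epsilon(2j-J-1+u)$ in public pool $j$ and $-\epsilon uJ$ in its private pool. For either sign of $u$, these $J+1$ numbers are exactly

$$-J\epsilon,\ (-J+2)\epsilon,\ \dots,\ J\epsilon.$$

By (12), they enter the intensity with equal weights. Hence $\psi=\psi'$ on these contents. The intensities of all other single records do not involve $v_b$. Single records thus contribute zero to (13).

For larger contents, the log-sum inequality bounds (13) by the sum of the corresponding divergences of the individual pools. Within a pool, flipping $v_b$ changes only the counts of labeled records from block $b$. Each such count has divergence at most $C\epsilon^2$. The expected number of these records that share their point with another record is at most $2\omega Nt_1\theta$. So (13) is at most

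$$C\epsilon^2\omega Nt_1\theta\le C\epsilon^2\frac{\kappa^2TS}{dM}=Cc_2.$$

The total variation in the original experiment is therefore at most

$$2e^{-T/4}+2(J+2)\theta+\sqrt{Cc_2}.$$

This is below $1/2$ when $C_2$ is large and $c_2$ is small. Assouad's argument gives error at least $c\varrho'$ with probability at least $1/8$ on average over the injection, and hence for some fixed injection. ∎

## D. Proof of Theorem 4.7

Put $\mathcal E=d\log T+H+\log(1/\delta)+T\nu^2$. We may assume $\mathcal E\le c\kappa T$, since the errors are bounded.

Each nonnegative rank-one term of a tensor in $\mathcal L$ has entries at most $\lambda_{\max}$. Its factors can therefore be rescaled to lie in $[0,\lambda_{\max}^{1/K}]$. Discretizing the factors gives a sup-norm $C/T$-net of $\mathcal L'$ of log-size at most $Cd\log T$. Lemma B.5, with the candidate $(\Lambda^\natural,\widetilde g)$, yields

$$\sum_\Omega(\widehat m_{\boldsymbol i}-m^\natural_{\boldsymbol i})^2\le C\mathcal E,\qquad\widehat m_{\boldsymbol i}=\widehat\lambda_{\boldsymbol i}\,\widehat g(z_{\boldsymbol i}). \tag{14}$$

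Except with probability $e^{-\kappa T/8}$, we can draw $n=\lfloor\kappa T/8\rfloor$ disjoint random pairs from $\Theta\cap\Omega$. Their indices form a uniform sample that is independent of their attribute sequence. Condition on that sequence.

For each $(\Lambda,g)$ in the product of the two nets, apply Lemma B.3 to $A=\Lambda/\mathrm{avg}(\Lambda)$ and $A^\natural$, with

$$\gamma_t=\log(g/g^\natural)(z_{\boldsymbol i_t})-\log(g/g^\natural)(z_{\boldsymbol j_t}).$$

By a union bound, its conclusion holds for all net elements with $n\|A-A^\natural\|^2\ge C\mathcal E$, except with probability $\delta/10$.

For the net element nearest to the MLE,

$$\Delta_{\boldsymbol i_t}-\Delta_{\boldsymbol j_t}+\gamma_t=\log\frac{\widehat m_{\boldsymbol i_t}}{m^\natural_{\boldsymbol i_t}}-\log\frac{\widehat m_{\boldsymbol j_t}}{m^\natural_{\boldsymbol j_t}}+O(1/T),$$

because the global scale cancels. By (14), the sum of squares of these quantities is at most $C\mathcal E$. Hence $\widehat A=\widehat\Lambda/\mathrm{avg}(\widehat\Lambda)$ satisfies $\|\widehat A-A^\natural\|^2\le C\mathcal E/(\kappa T)$.

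The derivation of (10) was uniform over the estimates. It applies here with $\Omega$ in place of $\Omega_2$ and $\widehat\beta=\mathrm{avg}(\widehat\Lambda)$. Together with (14), it gives the remaining bounds. ∎

## E. Proofs of the Lemmas

### E.1 Proof of Lemma B.1

We use the random extraction argument of Dudley (1978). Zhang and Kileel (2023) give related covering bounds that include a logarithm of the ambient dimension.

Suppose there are $P$ points in a ball centered at $x_0$. Draw a standard Gaussian vector $G$ and an independent uniform $t\in[-3R,3R]$. For any two of the points, with probability at least $0.3$ the values $\langle G,x-x_0\rangle$ both lie in $[-3R,3R]$ and differ by at least $\epsilon$. The hyperplane $\langle G,x-x_0\rangle=t$ thus separates them with probability at least $\epsilon/(20R)$.

By a union bound, some $k=\lceil40(R/\epsilon)\log P\rceil$ hyperplanes give the $P$ points distinct strict sign patterns. In terms of the CP factors, these hyperplanes are polynomials of degree at most $K$ in $2d$ variables. If $k\ge2d$, they have at most $(4eKk/(2d))^{2d}$ strict sign patterns (Warren, 1968).

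Put $u=\log P/(2d)$. If $u\le1$, we are done. Otherwise $k\ge2d$, and so $e^u\le164eK(R/\epsilon)u$. Since $u\le e^{u/2}$, we obtain $P\le(164eKR/\epsilon)^{4d}$. ∎

### E.2 Proof of Lemma B.2

If $n>N/8$, the sum is at most $N\|X\|^2\le8n\|X\|^2$. Otherwise, first consider $n'=3n$ i.i.d. uniform indices. With independent random signs $\sigma_t$, define

$$\mathfrak R(u)=\mathbb E\sup_X\Big|\frac1{n'}\sum_t\sigma_tX_{\boldsymbol k_t}\Big|,\qquad\widehat u^2=\sup_X\frac1{n'}\sum_tX_{\boldsymbol k_t}^2.$$

Both suprema run over $X\in\mathcal X$ with $\|X\|_\infty\le B$ and $\|X\|\le u$.

Lemma B.1 and Dudley's entropy integral give $\mathfrak R(u)\le C\sqrt{d/n'}\,\mathbb E\widehat u$. Symmetrization and contraction give $\mathbb E\widehat u^2\le u^2+8B\mathfrak R(u)$. Hence

$$\mathfrak R(u)\le C\big(u\sqrt{d/n'}+d/n'\big),$$

so $\mathfrak R(u)\le u^2/B$ whenever $u^2\ge Cd/n'$.

We now use Theorem 14.1 of Wainwright (2019). For a star-shaped class bounded by $B$ and any such $u$, with probability at least $1-Ce^{-cn'u^2}$, every empirical squared norm is at most $\frac32\|X\|^2+u^2/2$. Taking $u^2=C(d+x)/n'$ proves the bound for the i.i.d. draws, with failure probability at most $e^{-x}/2$.

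The first $n$ distinct values in an i.i.d. sequence form a uniform sample. They are independent of the time needed to collect them. That time has mean at most $8n/7$, so it is at most $3n$ with probability at least $1/2$. Conditioning on this event at most doubles the failure probability. Since all summands are nonnegative, the lemma follows. ∎

### E.3 Proof of Lemma B.3

Subtract a median $b$ from $\Delta$, which changes no differences. Since $|b|\le2\log B$, we then have $\|A-e^bA'\|\le B^3\|\Delta\|$. Both tensors have average 1, so $|1-e^b|\le\|A-e^bA'\|$. Therefore $\|A-A'\|\le C\|\Delta\|$.

We use the following fact twice. If $Y\ge0$ and $\Pr(Y\ge a)\ge1/4$ for some $0\le a\le C$, then $\mathbb Ee^{-Y}\le e^{-ca}$.

Let $W$ be the sum in the lemma. Given the unordered pairs, their orientations are independent and fair. One of the two orientations makes the $t$-th summand at least $(\Delta_{\boldsymbol i_t}-\Delta_{\boldsymbol j_t})^2$. Hence

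$$\mathbb Ee^{-W}\le\mathbb E\exp\Big(-c\sum_t(\Delta_{\boldsymbol i_t}-\Delta_{\boldsymbol j_t})^2\Big).$$

Now condition on all the $\boldsymbol i$'s and on $\boldsymbol j_1,\dots,\boldsymbol j_{t-1}$. Then $\Delta_{\boldsymbol i_t}\Delta_{\boldsymbol j_t}\le0$ with probability at least $(N/2-2n)/N\ge1/4$. Iterating over $t$ and then applying Hoeffding's comparison gives

$$\mathbb Ee^{-W}\le\mathbb E\exp\Big(-c\sum_t\Delta_{\boldsymbol i_t}^2\Big)\le e^{-c'n\|\Delta\|^2}.$$

Markov's inequality at the level $c'n\|\Delta\|^2/2$ completes the proof. ∎

### E.4 Proof of Lemma B.4

Put $v=\mu-\mu'$, so that $\|v\|_\infty\le C$. For $|u|\le c$,

$$\phi_{\boldsymbol i}:=\mathbb Ee^{uv_{\boldsymbol i}y_{\boldsymbol i}}\le1+uv_{\boldsymbol i}m^\natural_{\boldsymbol i}+Cu^2v_{\boldsymbol i}^2.$$

This holds for Poisson counts, and for their mixtures by averaging. Hoeffding's comparison, applied to $\log\phi_{\boldsymbol i}$, gives

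$$\mathbb E\prod_{\Omega_1}\phi_{\boldsymbol i}\le\Big(\frac1S\sum_\Xi\phi_{\boldsymbol i}\Big)^{qS}\le\exp\big(qu\langle v,m^\natural\rangle+Cqu^2\|v\|_2^2\big).$$

So $Y=2q\langle v,\widetilde y-m^\natural\rangle$ satisfies $\mathbb Ee^{\pm u_0Y}\le e^{u_0q\|v\|_2^2/4}$ for a small constant $u_0>0$.

Expanding the score gives

$$V=2q\langle v,\widetilde y-\mu\rangle+q\|v\|_2^2=2q\langle v,\widetilde y-\mu'\rangle-q\|v\|_2^2.$$

In case 1, the closest-pair property gives $\langle v,m^\natural-\mu\rangle\ge0$, so $V\ge Y+q\|v\|_2^2$. In case 2 it gives $\langle v,m^\natural-\mu'\rangle\le0$, so $V\le Y-q\|v\|_2^2$. Markov's inequality proves both claims. ∎

### E.5 Proof of Lemma B.5

The loss of a candidate $\mu$, minus the loss of $m$, equals $\mathrm{KL}(\mu)-Y(\mu)$, where

$$\mathrm{KL}(\mu)=\sum_t\Big(\mu_t-m_t-m_t\log\frac{\mu_t}{m_t}\Big)\asymp\|\mu-m\|_2^2,\qquad Y(\mu)=\langle y-m,\log(\mu/m)\rangle.$$

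For a small constant $u_0$, the Poisson moment generating function gives $\mathbb Ee^{\pm u_0Y(\mu)}\le e^{u_0\mathrm{KL}(\mu)/2}$. A union bound shows that, with probability at least $1-e^{-x}/2$,

$$|Y(\mu)|\le\tfrac12\mathrm{KL}(\mu)+C(H'+x)$$

at $\widetilde m$ and at every net point. Also $\sum_ty_t\le C(T+x)$ with probability at least $1-e^{-x}/2$.

On these events, replacing $\widehat m$ by its nearest net point $\mu$ changes the loss by at most $Cx$. Optimality of $\widehat m$ then gives

$$\tfrac12\mathrm{KL}(\mu)\le\tfrac32\mathrm{KL}(\widetilde m)+C(H'+x).$$

Since $\|\widehat m-\mu\|_2^2\le C/T$, the lemma follows. ∎

## References

- Aronow, P. M. and Lopatto, P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95, 1984.
- Birgé, L. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42, 2006.
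- Cao, Y. and Xie, Y. Poisson matrix recovery and completion. *IEEE Trans. Signal Process.*, 64, 2016.
- Dubhashi, D. and Ranjan, D. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.
- Dudley, R. M. Central limit theorems for empirical measures. *Ann. Probab.*, 6, 1978.
- Fu, X., Seo, E., Clarke, J., and Hutchinson, R. A. Link prediction under imperfect detection: collaborative filtering for ecological networks. *IEEE Trans. Knowl. Data Eng.*, 33, 2021.
- Gao, Z. and Han, Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471, 2020.
- Goldenshluger, A., Juditsky, A., and Nemirovski, A. Hypothesis testing by convex optimization. *Electron. J. Statist.*, 9, 2015.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
- Hou, Y. and Li, Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
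- Ibrahim, S., Fu, X., Hutchinson, R., and Seo, E. Under-counted tensor completion with neural incorporation of attributes. *ICML*, 2023. arXiv:2306.03273.
- Le Cam, L. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1, 1973.
- Nguyen, T., Ibrahim, S., Hutchinson, R., and Fu, X. Under-counted matrix completion without detection features. *ICASSP*, 2025.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. Semiparametric minimax rates. *Electron. J. Statist.*, 3, 2009.
- Royle, J. A. N-mixture models for estimating population size from spatially replicated counts. *Biometrics*, 60, 2004.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Wainwright, M. J. *High-Dimensional Statistics*. Cambridge University Press, 2019.
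- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
- Zhang, Y. and Kileel, J. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116, 2023.
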